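# From Sub-Ranking to Top-Ranking Calibration: A Sharp Threshold and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label ranker can be calibrated on small sets of labels without being calibrated on the top of the ranking. Thies et al. (2026) proved that full-rank calibration implies sub-$k$ and top-$k$ calibration, and that the latter two are incomparable. We determine how much of the implication survives when only sub-$k$ calibration is assumed. For $m$ labels and $\ell\le m/2$, the worst-case smooth error in rankwise top-$\ell$ calibration has a sharp threshold at $\kappa=2\sqrt{\ell(m-\ell)}$. It falls from nearly its maximum to nearly zero within a window of width $O(\sqrt m)$, and it has order $m/k^2$ for $k\ge(1+\varepsilon)\kappa$. For top-1 predictions, Plackett–Luce models attain this rate. For the strong form of top-$\ell$ calibration, the worst-case error has order $\min\{1,\ell(m-k)/m\}$ for all $m,k,\ell$.

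## 1 Introduction

In probabilistic label ranking, a model maps a context to a distribution over the orderings of $m$ items. Such a model is often checked on one kind of event and used on another. A reward model, for instance, may be checked on pairs of responses and then used to select the best of many.

Thies et al. (2026) organized the relevant notions of calibration into a hierarchy. Full-rank calibration implies sub-$k$ and top-$k$ calibration (their Theorem 4.2), while in general neither of these implies the other (their Theorems A.2 and A.3). These statements concern exact calibration. They do not say whether a sub-$k$ calibrated model can be badly miscalibrated at the top, or only slightly.

We show that the answer depends on $k$ and on which form of top calibration is required (Table 1).

| Assumption | Target | Worst-case smooth error |
|---|---|---|
| sub-$k$, $\kappa-k\gg\sqrt m$ | rankwise top-$\ell$ | $2-o(1)$ |
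| sub-$k$, $k-\kappa\gg\sqrt m$ | rankwise top-$\ell$ | $o(1)$ |
| sub-$k$, $k\ge(1+\varepsilon)\kappa$ | rankwise top-$\ell$ | $\Theta_\varepsilon(m/k^2)$ |
| sub-$k$ | top-$\ell$ | $\Theta(\min\{1,\ell(m-k)/m\})$ |

*Table 1. Results for $k<m$. The first three rows assume $\ell\le m/2$. The largest possible error is 2.*

**Contribution.**

1. **A weaker hypothesis.** Calibration on subsets of $\kappa+O(\sqrt{m/\delta})$ items guarantees rankwise top-$\ell$ error at most $\delta$. The leading term $\kappa$ is optimal, including its constant (Theorem 4.1).
2. **Separations of optimal size.** We give sub-$k$ calibrated models with rankwise error of order $\min\{1,m/k^2\}$, including Plackett–Luce models for $\ell=1$.
3. **The strong notions.** We determine the worst-case top-$\ell$ error up to absolute constants for all parameters (Theorem 4.3), and likewise the average error in the reverse direction (Proposition 4.4).

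## 2 Related Work

**Probabilistic Calibration.** Testing calibration with Lipschitz weights goes back to Kakade and Foster (2008). Błasiok et al. (2023) relate the resulting error to the distance from calibration. Gopalan et al. (2022, 2024) study multi-class versions and approximate Lipschitz weights by polynomials, as we also do. Derr et al. (2025) show that distribution calibration passes from a property to functions of that property. In our setting the target is not a function of any one calibrated marginal.

**Rankings from Small Subsets.** Apart from Thies et al. (2026), the closest work is by Chierichetti et al. (2024). For a single distribution over rankings, they show that choices from sets of size $\Theta(\sqrt m)$ are necessary and sufficient to predict all choices with small constant error. This is the analogue of $\ell=1$ with a constant predictor. Calibration also conditions on the prediction, and a subset of items reveals only part of the prediction. This changes the error from exponentially small in $k^2/m$ to order $m/k^2$.

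**Polynomial Approximation and Secret Sharing.** Our upper bound is a form of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). The order $\sqrt{\ell(m-\ell)}$ is familiar from symmetric Boolean functions (Paturi, 1992), and the curve $k=\kappa$ from polynomials bounded on a grid (Rakhmanov, 2007). Williamson (2026) applies Hahn polynomials to bounded indistinguishability.

We borrow three ideas directly. Lemma A.2 expands a function into conjunctions and approximates each very accurately, following Sherstov (2018). Lemma A.4 adapts the "parity times a square" construction of Bogdanov et al. (2019). The proof of Theorem 4.3 uses the secret sharing of Shamir (1979). Approximation at degrees close to the dimension, a question related to Theorem 4.3, is studied on the hypercube by Ivanisvili et al. (2024).

## 3 Probabilistic Label Ranking

**Notation.** The items are $1,\dots,m$. Throughout, $2\le k\le m-1$ and $1\le\ell\le m-1$, and $c,C$ are positive absolute constants that may change between occurrences. For a ranking $\pi$ and an item set $B$, let $\pi_B$ be the induced ranking of $B$. For a possibly signed measure $\nu$ on rankings, $\nu_B$ is the corresponding marginal. The ordered list of the first $\ell$ items of $\pi$ is $\operatorname{top}(\pi)$.

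Let $X$ be the context, $\Pi$ the observed ranking, and $h(X)$ the predicted distribution. Let $Y$ be the one-hot vector of $\operatorname{top}(\Pi)$, and let $p=p(X)$ be the top-$\ell$ marginal of $h(X)$. Both are indexed by lists $\rho$ of $\ell$ distinct items.

**Plackett–Luce Model.** For positive weights $\theta$, and with $\pi(j)$ the position of item $j$,
$$\mathrm{PL}_\theta[\pi]=\frac{\prod_j\theta_j}{\prod_{t=1}^m\sum_{j:\pi(j)\ge t}\theta_j}.$$
This is the law of the order of independent exponential clocks with rates $\theta_j$. Its marginal on $B$ therefore depends only on the weights of the items in $B$.

## 4 Approximate Implications Between Calibration Notions

All proofs are in Appendix A.

**Exact Calibration.** We recall the notions of Thies et al. (2026). Their top event is read as the event that $\Pi$ begins with $\rho$.

**Definition 1.** A model is *sub-$k$ calibrated* if, for every $B$ of size $k$, the conditional law of $\Pi_B$ given $h(X)_B$ is $h(X)_B$. It is *top-$\ell$ calibrated* if $\mathbb E[Y\mid p]=p$. It is *rankwise top-$\ell$ calibrated* if $\mathbb E[Y_\rho\mid p_\rho]=p_\rho$ for all $\rho$.

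Top-$(m-1)$ calibration is full-rank calibration. By the tower property, sub-$k$ calibration implies calibration on all smaller sets.

**Measuring the Error.** Call a function *admissible* if it takes values in $[-1,1]$ and is 1-Lipschitz for the norm $\|\cdot\|_1$.

**Definition 2.** The rankwise and strong smooth calibration errors are
$$\mathrm{rce}_\ell=\sum_\rho\sup_{w_\rho}\mathbb E\big[w_\rho(p_\rho)(Y_\rho-p_\rho)\big],\qquad \mathrm{ce}_\ell=\sum_\rho\sup_{W_\rho}\mathbb E\big[W_\rho(p)(Y_\rho-p_\rho)\big].$$
The suprema range over admissible functions on $[0,1]$ and on the probability simplex, respectively. Let $\mathsf R(m,k,\ell)$ and $\mathsf S(m,k,\ell)$ be the suprema of $\mathrm{rce}_\ell$ and $\mathrm{ce}_\ell$ over all data distributions and all sub-$k$ calibrated models.

We have $0\le\mathrm{rce}_\ell\le\mathrm{ce}_\ell\le2$. Lipschitz functions determine finite signed measures, so each error vanishes exactly when the corresponding notion holds. Note that $\mathrm{rce}_\ell$ sums over lists, so it does not become small merely because there are many lists.

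**Rankwise Top-$\ell$ Calibration.**

**Theorem 4.1.** *Let $\kappa=2\sqrt{\ell(m-\ell)}$.*

*(i) If $\ell\le m/2$ and $k>\kappa$, then*
$$\mathsf R(m,k,\ell)\le\frac{Cm}{(k-\kappa)^2}.$$

*(ii) If $\ell\le m/2$ and $k<\kappa$, then*
$$\mathsf R(m,k,\ell)\ge2-4\exp\Big(-\frac{(\kappa-k)^2}{16m}\Big).$$

*(iii) For all $k,\ell$, we have $\mathsf R(m,k,\ell)\ge c\min\{1,m/k^2\}$. For $\ell=1$, this holds even if every prediction must be a Plackett–Luce distribution.*

Combining the three parts gives the following.

**Corollary 4.2.** *Let $\ell\le m/2$. Then $\mathsf R\to0$ when $(k-\kappa)/\sqrt m\to\infty$, and $\mathsf R\to2$ when $(k-\kappa)/\sqrt m\to-\infty$. For $k\ge(1+\varepsilon)\kappa$, we have $\mathsf R=\Theta_\varepsilon(m/k^2)$. For fixed $\ell$ and all $k$, we have $\mathsf R=\Theta_\ell(\min\{1,m/k^2\})$.*

Some continuity of the weights is necessary for (i). In the first construction for (iii), one list $\rho$ has unbinned expected calibration error $\mathbb E\,|\mathbb E[Y_\rho\mid p_\rho]-p_\rho|=1/4$, even when $k=m-1$.

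**Strong Top-$\ell$ Calibration.** Conditioning on the whole vector $p$ requires much larger subsets.

**Theorem 4.3.** *For all $m,k,\ell$,*
$$c\min\Big\{1,\frac{\ell(m-k)}m\Big\}\le\mathsf S(m,k,\ell)\le\min\Big\{2,\frac{8\ell(m-k)}m\Big\}.$$

Thus, for $\sqrt m\ll k\le m/2$, sub-$k$ calibration forces the rankwise top-1 error to zero while the strong top-1 error can stay constant. Taking $k=\ell=m-1$ shows that calibration on every proper subset is compatible with a constant full-rank error.

**The Reverse Direction.** Define $\mathrm{ce}_B$ like $\mathrm{ce}_\ell$, using the one-hot vector of $\Pi_B$ and the prediction $h(X)_B$.

**Proposition 4.4.** *Let $B$ be a uniformly random $k$-set, and let $\delta$ be the probability that it contains at least two items of a fixed $(m-\ell)$-set. The supremum of $\mathbb E_B\,\mathrm{ce}_B$ over all data distributions and top-$\ell$ calibrated models lies in $[2\delta,8\delta]$.*

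## 5 Discussion, Conclusion and Future Work

**Practical Considerations.** Exact pairwise calibration does not ensure top-1 calibration, even for a Plackett–Luce reward model. Exact calibration on sets of order $\sqrt{m/\delta}$ ensures rankwise top-1 error at most $\delta$ for every model. These are worst-case population statements, and the constants $c,C$ are not optimized.

**Conclusion.** Sub-ranking and top-ranking calibration are logically incomparable, but the first controls the second quantitatively. The rankwise notion is controlled once $k$ passes $\kappa$ by a large multiple of $\sqrt m$. The strong notion is controlled exactly when $\ell(m-k)=o(m)$.

**Future Work.** We have not determined the exact order of $\mathsf R$ when $\sqrt m\ll k-\kappa\ll\kappa$. Theorem 4.1(i) assumes exact sub-$k$ calibration, and its optimal stability under approximate calibration remains open. So do the rates for Mallows models.

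## Appendix A: Proofs

Section A.1 proves the upper bounds, and Section A.2 constructs the models for the lower bounds.

### A.1 Implication Results

**Lemma A.1.** *Let $\ell\le m/2$ and let $s\ge0$ be an integer. There is a polynomial $A_\ell$ with $\ell+\deg A_\ell\le\kappa+2s+2$ and*
$$\sum_{y=0}^{m-\ell}\binom{y+\ell-1}{\ell-1}\,\big|A_\ell(y)-\mathbf 1\{y=0\}\big|\le3e^{-s^2/m}.$$

*Proof.* Put $\alpha=\ell-1$, $n=m-\ell$ and $N=n-\alpha\ge1$. We use the Hahn polynomials $H_0,\dots,H_N$ with parameters $(\alpha,\alpha,N)$ (Koekoek et al., 2010, §9.5). They satisfy $\deg H_j=j$, $H_j(0)=1$ and
$$\sum_{y=0}^N\binom{y+\alpha}{\alpha}\binom{n-y}{\alpha}H_i(y)H_j(y)=\mathbf 1\{i=j\}\,\frac{(j+2\alpha+1)_{N+1}\,j!\,(N-j)!}{(2j+2\alpha+1)(N!)^2},$$
where $(a)_t$ is the rising factorial.

Let $v(y)=\binom{y+\alpha}{\alpha}\binom{n-y}{\alpha}/\binom n\alpha$, so that $v(0)=1$. Set $\omega_j=1/\sum_yv(y)H_j(y)^2$ for $j\le N$, and $\omega_j=0$ for $j>N$. The orthogonal expansion of $\mathbf 1\{y=0\}$ on $\{0,\dots,N\}$ is $\sum_j\omega_jH_j$. Evaluating at zero gives $\sum_j\omega_j=1$.

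For $j<N$ and $u=j+\ell$, the norm formula gives
$$\frac{\omega_{j+1}}{\omega_j}=\frac{2u+1}{2u-1}\cdot\frac{u+\alpha}{u-\alpha}\cdot\frac{m-\alpha-u}{m-\alpha+u}.$$
Let $u_*=\sqrt{(\alpha+\frac12)(m-\alpha)}$. On $[0,1)$, the function $\operatorname{artanh}$ is superadditive and has derivative at least one. Hence, for $u\ge u_*$,
$$\frac12\ln\frac{\omega_{j+1}}{\omega_j}\le\operatorname{artanh}\frac{\alpha+\frac12}{u}-\operatorname{artanh}\frac u{m-\alpha}\le-\frac{u^2-u_*^2}{u(m-\alpha)}\le-\frac{u-u_*}m.$$

Since $\ell\le\kappa/2$, we have $u_*^2\le\ell(m-\ell)+\ell\le(\kappa+1)^2/4$. Put $j_0=\lceil(\kappa+1)/2\rceil-\ell\ge0$. For $j\ge j_0$ we obtain $\omega_{j+1}\le\omega_je^{-2(j-j_0)/m}$, and therefore $\omega_{j+s+1}\le\omega_je^{-s^2/m}$. Summing over $j\ge j_0$ yields
$$\Omega:=\sum_{j\le j_0+s}\omega_j\ge1-e^{-s^2/m}.$$

Define
$$K=\sum_{j\le\min\{N,\,j_0+s\}}\omega_jH_j,\qquad A_\ell(y)=\frac{\binom{n-y}{\alpha}}{\binom n\alpha}K(y)^2.$$
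Then $\ell+\deg A_\ell\le2\ell-1+2(j_0+s)\le\kappa+2s+2$. The polynomial $A_\ell$ vanishes at the integers $N<y\le n$. Also $K(0)=\Omega$ and $\sum_yv(y)K(y)^2=\Omega$. The sum in the statement therefore equals $(1-\Omega^2)+(\Omega-\Omega^2)\le3(1-\Omega)$. ∎

In particular, $A_1$ has degree at most $2\sqrt m+2s+1$ and approximates $\mathbf 1\{y=0\}$ within $3e^{-s^2/m}$ on $\{0,\dots,m-1\}$. We use it to approximate the weights. Below, a list $\rho$ also denotes its set of items.

**Lemma A.2.** *Let $J=\lfloor s^2/(2m)\rfloor\ge1$, let $\rho$ be a list, and let $w$ be admissible. There is a function $G$ of distributions $\nu$ on rankings such that*
$$\big|G(\nu)-w(\nu[\operatorname{top}=\rho])\big|\le C/J\quad\text{for all }\nu.$$
*Moreover, $G$ is a finite sum of continuous functions, each depending on one marginal $\nu_{\rho\cup U}$ with $|U|\le2\sqrt m+2s+1$.*

*Proof.* By Jackson's theorem, a best uniform approximation $g(t)=\sum_{i\le J}a_it^i$ to $w$ on $[0,1]$ has error at most $C/J$. Comparison with the zero polynomial gives $|g|\le2$. Its coefficients in the Chebyshev basis $T_i(2t-1)$ are thus at most 4 in absolute value. The monomial coefficients of $T_i(2t-1)$ alternate in sign, so their absolute values sum to $|T_i(-3)|\le6^i$. Consequently $\sum_i|a_i|\le5\cdot6^J$.

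For $i\ge1$, draw $i$ independent rankings from $\nu$. Let $E$ be the event that all of them order the items of $\rho$ as $\rho$ does. For $j\notin\rho$, let $\xi_j$ indicate that $j$ precedes the last item of $\rho$ in at least one of them. Then
$$\nu[\operatorname{top}=\rho]^i=P\Big(E\text{ and }\sum_j\xi_j=0\Big).$$
This differs by at most $3e^{-2J}$ from
$$M_i(\nu)=\mathbb E\Big[\mathbf 1_E\,A_1\Big(\sum_j\xi_j\Big)\Big].$$
Expand $A_1(\sum_j\xi_j)$ into monomials. Each term $\mathbb E[\mathbf 1_E\prod_{j\in U}\xi_j]$ is a polynomial in $\nu_{\rho\cup U}$, and $|U|\le\deg A_1$ regardless of $i$.

Take $G=a_0+\sum_{i\ge1}a_iM_i$. Its error is at most $C/J+15(6/e^2)^J=O(1/J)$. ∎

**Proof of Theorem 4.1(i).** Let $\Delta=k-\kappa$. Since $\mathsf R\le2$, we may assume $\Delta\ge40\sqrt m$. Take $s=\lfloor\Delta/5\rfloor$, so that $J\ge\Delta^2/(144m)$.

Let $y_\rho(\pi)$ count the items outside $\rho$ that precede the last item of $\rho$ in $\pi$, and set
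$$f_\rho(\pi)=\mathbf 1\{\pi_\rho=\rho\}\,A_\ell(y_\rho(\pi)).$$
For each $\pi$, exactly $\binom{y+\ell-1}{\ell-1}$ lists satisfy $\pi_\rho=\rho$ and $y_\rho(\pi)=y$. The one with $y=0$ is $\operatorname{top}(\pi)$. Lemma A.1 gives
$$\sum_\rho\big|f_\rho(\pi)-\mathbf 1\{\operatorname{top}(\pi)=\rho\}\big|\le3e^{-2J}.\tag{1}$$
Expanding into monomials writes $f_\rho$ as a sum of functions of $\pi_{\rho\cup U'}$ with $|\rho\cup U'|\le\kappa+2s+2$.

Fix admissible $w_\rho$, and let $G_\rho$ be given by Lemma A.2. Given $X$, draw $\Pi'\sim h(X)$, and let $Y'$ be the one-hot vector of $\operatorname{top}(\Pi')$. One term of $G_\rho$ and one term of $f_\rho$ together involve at most $\kappa+4s+2\sqrt m+3\le k$ items. Apply sub-$k$ calibration to a $k$-set containing these items, and sum over all pairs of terms. This gives
$$\mathbb E\big[G_\rho(h(X))\,(f_\rho(\Pi)-f_\rho(\Pi'))\big]=0.\tag{2}$$

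Now $\sum_\rho\mathbb E[w_\rho(p_\rho)(Y_\rho-p_\rho)]=\sum_\rho\mathbb E[w_\rho(p_\rho)(Y_\rho-Y'_\rho)]$. Replacing $w_\rho(p_\rho)$ by $G_\rho(h(X))$ changes this sum by at most $2C/J$, because $\|Y-Y'\|_1\le2$. By (1), then replacing $Y_\rho-Y'_\rho$ by $f_\rho(\Pi)-f_\rho(\Pi')$ changes it by at most $6(1+C/J)e^{-2J}$. The result is zero by (2). Hence $\mathrm{rce}_\ell=O(1/J)=O(m/\Delta^2)$. ∎

**Proof of the upper bounds in Theorem 4.3 and Proposition 4.4.** If $W$ has admissible coordinates and $Y,p,\tilde Y,\tilde p$ are probability vectors, then
$$\langle W(p),Y-p\rangle\le\langle W(\tilde p),\tilde Y-\tilde p\rangle+\|Y-\tilde Y\|_1+3\|p-\tilde p\|_1.\tag{3}$$

For Theorem 4.3, put $\gamma=\ell(m-k)/m$. If $\ell>k$, then $\gamma\ge1$ and the bound is trivial. Otherwise, draw an independent uniform $k$-set $B$. Let $\tilde Y$ encode the first $\ell$ items of $\Pi_B$, and let $\tilde p$ be the corresponding marginal of $h(X)_B$.

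For each $B$, the first term on the right of (3) has mean zero by sub-$k$ calibration. For any fixed ranking, $B$ omits one of its first $\ell$ items with probability at most $\gamma$. Both norms in (3) therefore have mean at most $2\gamma$, which gives $\mathrm{ce}_\ell\le8\gamma$.

For Proposition 4.4, let $\Pi^*$ keep the first $\ell$ items of $\Pi$ and sort the others by index. Apply (3) to $\Pi_B$, with $\tilde Y$ encoding $\Pi^*_B$ and $\tilde p$ its predicted law. These two vectors are the images of the top-$\ell$ outcome and prediction under the same linear map, so the first term again has mean zero. Moreover, $\Pi_B^*=\Pi_B$ unless $B$ contains two of the last $m-\ell$ items. Averaging over $B$ gives $8\delta$. ∎

### A.2 Exclusiveness Results

Let $\mathcal Z=\prod_j\mathcal Z_j$ be a finite product with one symbol per item. A family $\nu(z)$ of signed measures on rankings is *local* if $\nu(z)_B$ depends only on $z_B$, for every $B$. A real function $\psi$ on a finite product is *$k$-hidden* if $\sum_z|\psi(z)|=1$ and its marginal on every $k$ coordinates vanishes.

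**Lemma A.3.** *Let $\psi$ be $k$-hidden. Let $h$ and $D$ be local, with $h(z)\pm D(z)$ probability distributions. Draw $X\sim|\psi|$ and $\Pi\sim h(X)+\operatorname{sgn}\psi(X)\,D(X)$. Then $h$ is sub-$k$ calibrated, and for every function $F$,*
$$\mathbb E[F(X)(Y_\rho-p_\rho)]=\sum_z\psi(z)F(z)\,D(z)[\operatorname{top}=\rho].\tag{4}$$

*Proof.* For $|B|=k$, we have $\mathbb E[\operatorname{sgn}\psi(X)\mid X_B]=0$. By locality, the law of $\Pi_B$ given $X_B$ is $h(X)_B$. The tower property gives calibration. Equation (4) follows by conditioning on $X$. ∎

Let $\sigma=(1\succ\dots\succ m)$, let $\sigma'$ be its reverse, and let $\rho_0=\operatorname{top}(\sigma)$. Any local family of distributions $g(z)$ gives a valid pair
$$h=\tfrac12g+\tfrac14(\delta_\sigma+\delta_{\sigma'}),\qquad D=\tfrac14(\delta_\sigma-\delta_{\sigma'}),\tag{5}$$
where $\delta_\sigma$ is a point mass. Here $D[\operatorname{top}=\rho_0]=1/4$.

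For a bit string $x$, let $|x|$ be its number of ones, and let $\chi(x)=(-1)^{|x|}$.

**Lemma A.4.** *Let $0<\beta\le1/2$ and $\lambda=2n\sqrt{\beta(1-\beta)}>k$. There is a distribution $\mu$ on $\{0,1\}^n$ such that $\chi\mu$ is $k$-hidden and*
$$d_{\mathrm{TV}}\big(\mu,\mathrm{Ber}(\beta)^{\otimes n}\big)\le e^{-(\lambda-k)^2/(4n)}.$$

*Proof.* Let $\phi$ be the pointwise square root of $\mathrm{Ber}(\beta)^{\otimes n}$, a Euclidean unit vector. Its squared coefficients in the orthonormal Walsh basis form a product distribution. Under this distribution, the degree is binomial with success probability $\frac12-\sqrt{\beta(1-\beta)}$ and mean $(n-\lambda)/2$. By Hoeffding's inequality, degrees at least $(n-k)/2$ carry mass at most $\eta=e^{-(\lambda-k)^2/(2n)}<1$.

Remove these degrees and normalize to obtain $\phi'$, with $\langle\phi,\phi'\rangle^2\ge1-\eta$. Then $\mu=\phi'^2$ is a distribution of Walsh degree less than $n-k$. Thus $\chi\mu$ contains only degrees greater than $k$, so it is $k$-hidden. Finally,
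$$\|\phi^2-\phi'^2\|_1\le\|\phi-\phi'\|_2\,\|\phi+\phi'\|_2=2\sqrt{1-\langle\phi,\phi'\rangle^2}\le2\sqrt\eta.\qquad∎$$

**Proof of Theorem 4.1(ii).** Let $t=(\kappa-k)/\sqrt m<2\sqrt\ell$. The claim is trivial for $t<3$. Otherwise put $a=(\sqrt\ell-t/4)^2$, so that $\ell-a\ge3t^2/16\ge1$. Apply Lemma A.4 with $n=m-1$ and $\beta=a/n$. Here
$$\lambda\ge2\sqrt{a(m-\ell)}\ge k+t\sqrt m/2.$$
The Chernoff bound gives
$$P(\mathrm{Bin}(n,\beta)\ge\ell)\le e^{-\ell\ln(\ell/a)+\ell-a}\le e^{-(\sqrt\ell-\sqrt a)^2}=e^{-t^2/16}.$$
Hence $\mu(|x|<\ell)\ge1-2e^{-t^2/16}$.

Let $\pi(x)$ list the items $j<m$ with $x_j=1$, then item $m$, then the others, sorting each group by index. Both parities have $\mu$-probability $1/2$. Let $\nu_+$ and $\nu_-$ be the laws of $\pi(x)$ given even and odd parity. They have the same marginals on all $k$-sets. The constant prediction $\nu_+$ is therefore sub-$k$ calibrated when $\Pi\sim\nu_-$.

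For this model, $\mathrm{rce}_\ell$ is the $\|\cdot\|_1$-distance between the top-$\ell$ marginals of $\nu_+$ and $\nu_-$. If $|x|<\ell$, the top list contains item $m$, whose position determines the parity. The distance is thus at least $2\mu(|x|<\ell)$. ∎

**Proof of Theorem 4.1(iii).** Put $\lambda=k+2\sqrt m$ and $N=2\lambda^2/m$, so that $8\le N\le4k^2/m+16$. There is a distribution $\mu$ on $\{0,1\}^m$ such that $\psi=\chi\mu$ is $k$-hidden and $\mu(|x|\le N)\ge1/3$.

Indeed, if $\lambda>m$, take $\mu$ uniform. Otherwise apply Lemma A.4 with $n=m$ and the $\beta$ corresponding to $\lambda$. Then $m\beta\le2m\beta(1-\beta)=N/4$, and Markov's inequality gives $\mu(|x|\le N)\ge3/4-1/e>1/3$.

Suppose that a pair $h,D$ as in Lemma A.3 has two properties:

- $|p_{\rho_0}(x)-p_{\rho_0}(x')|\ge\gamma$ whenever $|x|\le N$ and $\chi(x')\ne\chi(x)$;
- $D(x)[\operatorname{top}=\rho_0]$ is always nonnegative, and is at least $b$ when $|x|\le N$.

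Let $V_{\rm odd}$ and $V_{\rm even}$ be the sets of values of $p_{\rho_0}$ on the two parity classes. The weight
$$w(t)=\tfrac12\big(\operatorname{dist}(t,V_{\rm odd})-\operatorname{dist}(t,V_{\rm even})\big)$$
is admissible. The product $\chi(x)w(p_{\rho_0}(x))$ is always nonnegative, and is at least $\gamma/2$ when $|x|\le N$. By (4), $\mathrm{rce}_\ell\ge\gamma b/6$. It remains to obtain $\gamma b\ge c/N$.

*General $\ell$.* Mark each item with $x_j=1$ independently with probability $1/N$. List the marked items $j>\ell$, then the unmarked items, then the marked items $j\le\ell$, sorting each group by index. The law $g(x)$ of this ranking is local. Its top list is $\rho_0$ exactly when nothing is marked. With (5),
$$p_{\rho_0}(x)=\tfrac14+\tfrac12(1-1/N)^{|x|}.$$
We may take $\gamma=1/(8N)$ and $b=1/4$. Since $p_{\rho_0}$ determines the parity, this also proves the remark after Corollary 4.2.

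*Plackett–Luce predictions, $\ell=1$.* Let $h(x)=\mathrm{PL}_\theta$, where
$$\theta_1=\Big(1+\frac{x_1}{6N}\Big)^{-1},\qquad\theta_2=1+\frac{x_2}N,\qquad\theta_j=\frac{x_j+1/m}N\quad(j\ge3).$$
Obtain $\theta^*$ by raising the first two weights to 2. Set $D(x)[\pi]=\pm\frac18\mathrm{PL}_{\theta^*}[\pi]$, with the plus sign exactly when item 1 precedes item 2.

By symmetry, $D(x)$ has total mass zero. The product formula gives $\mathrm{PL}_{\theta^*}\le\frac4{\theta_1\theta_2}\mathrm{PL}_\theta\le8\,\mathrm{PL}_\theta$, so $h\pm D$ are distributions. The family $h$ is local. So is $D$, because $D(x)_B$ depends only on the weights $\theta^*_j$ for $j\in B\cup\{1,2\}$, and $\theta_1^*,\theta_2^*$ are constant.

Let $|x|\le N$ and $S=\sum_{j\ge2}\theta_j\in[1,3]$. Then
$$D(x)[\operatorname{top}=1]=\frac18\cdot\frac2{4+\sum_{j\ge3}\theta_j}\ge\frac1{24}.$$
Also $p_1(x)=1/(1+o(x))$, where $o(x)=S/\theta_1\in[S,S+1/(2N)]$.

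Consider $x'$ of the opposite parity. If $\sum_{j\ge2}x'_j\ne\sum_{j\ge2}x_j$, then $S$ changes by at least $1/N$, so $|o(x')-o(x)|\ge1/(2N)$. Otherwise $x_1'\ne x_1$, and the difference is $S/(6N)\ge1/(6N)$. Since $o(x)\le4$, we may take $\gamma=1/(180N)$ and $b=1/24$. ∎

**Proof of the lower bound in Theorem 4.3.** Put $r=m-k$. By Theorem 4.1(iii), $\mathsf S\ge c/m$, so we may assume that $m$ exceeds any fixed absolute constant.

We use (5), and write $q(z)$ for the top-$\ell$ marginal of $g(z)$. For $\mathcal T\subseteq\mathcal Z$ and $0<\tau\le2$, let
$$F(z)=\min\Big\{1,\ \tau^{-1}\min_{z'\in\mathcal T}\|q(z)-q(z')\|_1\Big\},$$
with $F=1$ if $\mathcal T$ is empty. The admissible weight $\min\{\tau/2,\operatorname{dist}(\cdot,p(\mathcal T))\}$ equals $\tau F(z)/2$ at $p(z)$. By (4), every $k$-hidden $\psi$ gives
$$\mathsf S(m,k,\ell)\ge\frac\tau8\sum_z\psi(z)F(z).\tag{6}$$

**Case $\ell\ge2$.** Take a field $\mathbb F$ with $m\le|\mathbb F|\le2m$, and fix $m$ distinct evaluation points. Let $\mu_-$ be the law of the evaluations of a uniform polynomial of degree less than $k$. Define $\mu_+$ likewise for a uniform monic polynomial of degree $k$.

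Both laws are uniform on any $k$ coordinates. A vector from one support and a vector from the other differ in at least $r$ coordinates. Thus $\psi=(\mu_+-\mu_-)/2$ is $k$-hidden.

Let $b=\lfloor(m-1)/2\rfloor$. A Hamming ball of radius $b/4$ occupies at most an $e^{-b/8}$ fraction of $\{0,1\}^b$. For large $m$, greedy selection therefore encodes $\mathbb F$ by $b$-bit words at mutual distance at least $b/4$. Use the word for $z_j$ to orient the pairs $\{j,j+1\},\dots,\{j,j+b\}$, with indices modulo $m$. No pair is used twice. Give the remaining pairs fixed orientations.

To sample $g(z)$, draw a uniform ranking and split it into consecutive blocks of two, with a final singleton if $m$ is odd. Reorder each block according to its orientation. This family is local, because a pair's orientation depends only on the symbols of its two items.

Fix $z\in\operatorname{supp}\mu_+$ and $z'\in\operatorname{supp}\mu_-$. Their orientations differ on a fraction $\zeta\ge rb/(4\binom m2)\ge r/(6m)$ of all pairs. Let $M$ count such pairs among the first $t=\lfloor\ell/2\rfloor$ blocks. Then
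$$\mathbb EM=t\zeta,\qquad\mathbb EM^2\le t\zeta+4t^2\zeta^2.$$
For $t\ge2$, the second bound uses $\binom m2/\binom{m-2}2\le4$. By Cauchy–Schwarz, $P(M>0)\ge\min\{1,t\zeta\}/5$.

When $M>0$, the top list drawn from $g(z)$ is impossible under $g(z')$. Hence
$$\|q(z)-q(z')\|_1\ge\tau:=\tfrac25\min\{1,tr/(6m)\}.$$
With $\mathcal T=\operatorname{supp}\mu_-$, inequality (6) gives $\mathsf S\ge\tau/16$. This suffices because $t\ge\ell/3$.

**Case $\ell=1$.** A single winner does not reveal an oriented pair, so a different encoding is needed. Let $Q_0$ be a large absolute integer. Since $\mathsf S$ is nonincreasing in $k$, it suffices to treat $r\le m/Q_0^5$. Put
$$d=\lceil r/2\rceil,\quad Q=\lfloor(m/d)^{1/5}\rfloor,\quad v=dQ,\quad\Lambda=16m/v,\quad\beta=1/(6\Lambda).$$
Then $Q\ge Q_0$, $dQ^5\le m\le32dQ^5$ and $\Lambda\ge16Q^4$.

*Step 1: the local family.* Call $v$ of the items hosts and the others guests. A host $a$ has a symbol $z_a\in\{0,\dots,Q^4-1\}$. A guest's symbol is a sequence of 16 hosts. Let $n_{ja}$ count the occurrences of host $a$ in the symbol of guest $j$, and put $L_a(z)=z_a+\sum_jn_{ja}$.

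To sample $g(z)$, choose a uniform host $a$. It withdraws with probability $1-(1-\beta)^{z_a}$. Independently, each guest $j$ becomes active with probability $1-(1-\beta)^{n_{ja}}$. List the active guests, then $a$ unless it withdrew, then the other guests, then the remaining hosts. Sort each group by index.

Given $a$, the items choose their groups independently, each using only its own symbol. Thus $g$ is local. For each host,
$$q_a(z)=(1-\beta)^{L_a(z)}/v.$$

*Step 2: separation.* Call a host *heavy* if $L_a>3\Lambda$. Call $z$ *regular* if at most $d/16$ hosts are heavy. For uniform $z$, the variable $L_a-z_a$ is binomial with mean at most $\Lambda$, and $z_a\le\Lambda$. By Chebyshev's inequality, a host is heavy with probability at most $1/\Lambda$. By Markov's inequality, $z$ is irregular with probability at most $16v/(d\Lambda)\le Q^{-3}\le0.01$.

Let $\bar L(z)\in(\mathbb Z/Q^4\mathbb Z)^v$ be $L(z)$ modulo $Q^4$. Suppose $z,z'$ are regular and $\bar L(z),\bar L(z')$ differ in more than $d/4$ coordinates. At least $d/8$ of these hosts are heavy for neither vector. Each contributes at least $\beta(1-\beta)^{3\Lambda}/v\ge1/(192m)$, so
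$$\|q(z)-q(z')\|_1\ge\tau:=\frac d{1536m}.\tag{7}$$

*Step 3: resampling $d$ symbols.* Let $\mathcal U$ consist of all sets of $d$ hosts and all sets of $d$ guests. Every set of $r$ items contains a member of $\mathcal U$. Fix the symbols outside $U\in\mathcal U$ and draw those in $U$ uniformly.

If $U$ consists of hosts, each value of $\bar L$ has probability at most $Q^{-4d}$. If $U$ consists of guests, each value has probability at most $(128/Q)^{8d}$.

To see the second claim, throw $n=16d$ balls into $v$ bins and prescribe the counts modulo $Q^4$. We may assume that at most $n$ bins have a nonzero prescribed residue. Every other occupied bin must receive at least two balls. Thus at least $n/2$ balls must land in a bin that has nonzero prescribed residue or is already occupied. Each ball does so with conditional probability at most $2n/v$. A union bound gives $2^n(2n/v)^{n/2}=(128/Q)^{8d}$.

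*Step 4: a hidden function.* A Hamming ball of radius $d/4$ in $(\mathbb Z/Q^4\mathbb Z)^v$ has at most $\binom vdQ^d\le(eQ^2)^d$ points. Form a random set $\mathcal C$ by including each point independently with probability $\eta=(eQ^2)^{-d}/100$. Put
$$f(z)=\mathbf 1\{\bar L(z)\in\mathcal C\}/\eta.$$
From now on, $\mathbb E$ averages over both $\mathcal C$ and a uniform $z$.

Let $P_U$ be the operator that averages over the symbols in $U$. For fixed $z$, the variable $P_Uf(z)$ has mean one. Its variance is at most $\eta^{-1}$ times the probability bound of Step 3. For large $Q_0$, therefore,
$$\sum_{U\in\mathcal U}\mathbb E\big(P_U(1-f)\big)^2\le100(eQ^2)^d\Big[(eQ)^dQ^{-4d}+(32eQ^5)^d(128/Q)^{8d}\Big]\le200(C/Q)^d\le10^{-4}.$$

The $P_U$ are commuting orthogonal projections. Define
$$\varphi=\prod_{U\in\mathcal U}(I-P_U)\,(1-f).$$
Then $P_U\varphi=0$ for every $U\in\mathcal U$, so all $k$-coordinate marginals of $\varphi$ vanish. Simultaneous diagonalization gives $I-\prod_U(I-P_U)\preceq\sum_UP_U$. Hence $\mathbb E|\varphi-(1-f)|\le0.01$, and so $\mathbb E|\varphi|\le2.01$.

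*Step 5: correlation.* Let $\mathcal T$ be the set of regular $z$ with $\bar L(z)\in\mathcal C$, and define $F$ using $\tau$ from (7). The product $fF$ vanishes at regular points, so $\mathbb E[fF]\le0.01$.

For a fixed regular $z$, with probability at least $0.99$ no point of $\mathcal C$ lies within distance $d/4$ of $\bar L(z)$. In that case $F(z)=1$ by (7). Thus $\mathbb EF\ge0.98$, and
$$\mathbb E[\varphi F]\ge0.98-0.01-0.01>\tfrac13\mathbb E|\varphi|.$$
Some $\mathcal C$ therefore satisfies $\sum_z\varphi(z)F(z)>\frac13\sum_z|\varphi(z)|$. For this choice, $\psi=\varphi/\sum_z|\varphi(z)|$ is $k$-hidden, and (6) gives $\mathsf S\ge\tau/24\ge cr/m$. ∎

**Proof of the lower bound in Proposition 4.4.** Predict a fixed ranking with certainty, and let the outcome be that ranking with its last $m-\ell$ items reversed. The model is top-$\ell$ calibrated. Whenever $B$ contains two of those items, $\mathrm{ce}_B=2$. ∎
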